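\documentclass{article}

\usepackage{mathtools,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\setenumerate{label=(\alph*)}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\bbP}{\mathbb{P}}
\newcommand*{\calG}{\mathcal{G}}
\newcommand*{\calT}{\mathcal{T}}
\newcommand*{\calB}{\mathcal{B}}
\newcommand*{\bfX}{\mathbf{X}}
\newcommand*{\bfY}{\mathbf{Y}}
\newcommand*{\bfe}{\mathbf{e}}
\newcommand*{\bfm}{\mathbf{m}}
\newcommand*{\bfp}{\mathbf{p}}
\newcommand*{\bfr}{\mathbf{r}}
\newcommand*{\bfu}{\mathbf{u}}
\newcommand*{\bfv}{\mathbf{v}}
\newcommand*{\bfw}{\mathbf{w}}
\newcommand*{\bfy}{\mathbf{y}}
\newcommand*{\bfz}{\mathbf{z}}
\newcommand*{\bfzero}{\mathbf{0}}
\newcommand*{\whw}{\widehat{\bfw}}
\newcommand*{\whbbX}{\widehat{\mathbb{X}}}
\newcommand*{\tran}{^{\mathsf{t}}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\Tr}{\mathrm{Tr}}
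\newcommand*{\ind}{^{\mathrm{ind}}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand*{\cn}[1]{\abs{#1}_{\calG}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}

\title{Noisy Optimization without Independence: Learning Linear Predictors with Dependent Data Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study least squares gradient descent in which the data points receive random weights at every iteration. Clara and Mash'al proved convergence of the second moment of the iterates for independent, identically distributed weights. We remove independence, and put no Markov, mixing, or martingale condition in its place. Our framework contains their setting as well as bounded weights with an arbitrary joint law. If averages of $N$ consecutive squared weights approach their target at rate $N^{-\gamma}$ in $L^2$, then the second moment of the error is $O(\alpha_k^{2\gamma})$ for slowly decreasing step-sizes $\alpha_k$. For fixed batch sizes and generic over-determined designs, we prove a converse. For constant step-sizes and stationary weights, the second moment converges, at a rate that is optimal for $\gamma<1$. We also determine how much independence the known formula for its limit requires: $2q$-wise independence reproduces it up to $O(\alpha^q)$, and this order is optimal even under $(2q+1)$-wise independence.
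\end{abstract}

\section{Introduction}

Many training methods can be described by the weight that each data point receives in each gradient step. Stochastic gradient descent (SGD) puts weight one on a mini-batch and zero elsewhere, importance sampling rescales the selected points, and sketching methods use continuous weights. Theory usually draws these weights afresh in every iteration. Implementations often do not: they reshuffle the data, adapt the sampling to the past, or generate all choices from a short random seed.

For linear regression, Clara and Mash'al \cite{CM25} treat all weighting distributions in a single analysis. Their main result, Theorem 3.4, concerns the second moment matrix $A_k$ of the error at iteration $k$. It assumes independent, identically distributed (i.i.d.)\ weights with finite fourth moment and sufficiently small step-sizes. With $\mu$ the smallest non-zero eigenvalue of the mean Hessian, it gives $\norm{A_k}=O(k^{-\alpha\mu})$ for step-sizes $\alpha/k$, where necessarily $\alpha\mu<1$. For a constant step-size, it gives exponential convergence of $A_k$ to an explicit limit. Dependence across iterations is left open in Section 5 of their article. Without independence, there is no closed recursion for the first two moments, and $A_k$ involves joint moments of the weights whose order grows with $k$.

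We show that the size of $A_k$ is nevertheless controlled by the means and pairwise correlations of the squared weights. If their time averages converge at rate $N^{-\gamma}$ in $L^2$, then step-sizes $\alpha/k$ give
\begin{align*}
\norm{A_k}=O\big(k^{-2\min\{\gamma,\alpha\mu\}}\big)
\end{align*}
for every $\alpha>0$ with $\alpha\mu\neq\gamma$, and a constant step-size $\alpha$ leaves a long-run second moment of size $O(\alpha^{2\gamma})$. Uncorrelated weights have $\gamma=1/2$, reshuffling has $\gamma=1$, and long memory leads to $\gamma<1/2$. We prove a converse to these bounds and identify the leading term of $A_k$ under slightly more integrability. We then find the exact order of the error made by replacing independent weights with $2q$-wise independent ones.

Section \ref{sec::gd} gives a deterministic stability bound and introduces the model. Section \ref{sec::conv} contains the main result, Theorem \ref{thm::main}, and its converse. Section \ref{sec::spec} treats limited independence and gives examples on sharpness, and Section \ref{sec::disc} lists what remains open. Proofs are collected in the appendices.

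\subsection{Related Work}

For independent sampling, second moments are well understood. The rates under step-sizes $\alpha/k$ go back to \cite{Chu54}. Constant step-sizes are studied in \cite{DB15, JKK17}, the exact mean-square stability threshold of mini-batch SGD is given in \cite{MM24}, and \cite{LLRW26} give conditions for moments of the stationary distribution. Our contribution concerns the dependent case.

Mean-square bounds for dependent data typically rely on a specific mechanism. Markov chains are treated in \cite{SY19, CDBM20, DMN21}, and incremental or reshuffled orders in \cite{GOP19, GOP21}. Closest in spirit is \cite{LMD22}, which derives rates for general example orderings from a bound on gradient errors averaged over windows. That bound must hold for all windows simultaneously, either surely or on an event of high probability. Our condition \eqref{eq::avg} is a mean-square analogue that concerns one window at a time.

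A second line of work analyzes stochastic approximation path by path \cite{KC78}. It yields necessary and sufficient noise conditions for a prescribed rate \cite{CWK99}, and almost sure rates under long-range dependence \cite{KS15}. We take summation by parts, in both directions, from this literature. Pathwise rates have random constants and do not bound moments. Limit laws do not bound them either; see \cite{LW26} for Gaussian limits of SGD without stationary moments. Under our assumptions, rare stretches of atypical weights can contribute to $A_k$ at leading order.

To control such stretches, we use that the data set is finite. Weighted least squares solutions are bounded uniformly in the weights \cite{Ste89}. Successive projections onto finitely many hyperplanes remain bounded in any order \cite{ADW84}, with extensions in \cite{Mes96, BT25}. Related bounds on the length of trajectories appear in \cite{VEB00, Cha11, GT19}. Lemma \ref{lem::det} is a quantitative variant of these results for simultaneous updates of all rows, and its proof follows their idea of induction over sub-systems. To our knowledge, its consequences for moments under arbitrary dependence are new.

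\subsection{Notation}

Vectors are bold and carry the Euclidean norm $\norm{\cdot}_2$. For matrices, $\norm{\cdot}$ is the spectral norm, $\norm{\cdot}_F$ the Frobenius norm, $\odot$ the entry-wise product, and $\preceq$ the positive semi-definite order. The norm $\norm{\cdot}_{L^p}$ of a random vector or matrix is built on the Euclidean or Frobenius norm.

Positive constants $C$ and $c$ may change from line to line. They depend on the data, the initialization, and the parameters in the assumptions, but never on the iteration count. They may depend on a vanishing sequence of step-sizes. Unless stated otherwise, they do not depend on a constant step-size $\alpha$.

\section{Estimating Linear Predictors with Time-Varying Weights}
\label{sec::gd}

Let $X\in\R^{n\times d}$ have rows $\bfX_i\tran$, and let $\bfY\in\R^n$ contain the labels $Y_i$. Zero rows do not affect the algorithm, so we assume that there are none.

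\subsection{Gradient Descent with Arbitrary Deterministic Weights}

Given non-negative diagonal matrices $W_1,W_2,\ldots$, which absorb the step-sizes, consider
\begin{align}
\label{eq::det}
\bfw_{k+1}=\bfw_k+X\tran W_k\big(\bfY-X\bfw_k\big),\qquad G_k=X\tran W_kX.
\end{align}
Each step moves towards a different least squares solution, and $G_k$ may be singular or nearly so. Even so, the iterates cannot drift away. Let $\varrho$ be the rank of $X$, and let $\beta\in(0,1]$ be the smallest non-zero distance from a normalized row $\bfX_i/\norm{\bfX_i}_2$ to the span of a possibly empty set of rows. Set $\delta_0=(\beta/10)^{\varrho}$.

\begin{lemma}
\label{lem::det}
Suppose $\norm{G_k}\leq 2-\eps$ for all $k$, where $\eps\in(0,1]$.
\begin{enumerate}
\item For every $k\geq 1$,
\begin{align*}
\norm{\bfw_k}_2\leq\norm{\bfw_1}_2+\Big(\frac{4}{\eps\delta_0}\Big)^{\varrho}\cdot\max_i\frac{\abs{Y_i}}{\norm{\bfX_i}_2}.
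\end{align*}
\item If $\bfY=\bfzero$, $\bfw_1\perp\ker(X)$, and $\norm{\bfX_i}_2^2\sum_{j=1}^kW_{j,ii}\geq 1$ for every $i$, then
\begin{align*}
\sum_{j=1}^k\bfw_j\tran G_j\bfw_j\geq\frac{\delta_0^2}{2}\cdot\norm{\bfw_1}_2^2.
\end{align*}
\end{enumerate}
\end{lemma}

Part (b) yields a fixed amount of contraction once every data point has accumulated unit weight, however long this takes. The threshold $2$ in part (a) cannot be reached. For $X=(1,1)\tran$ and $\bfY=(1,-1)\tran$, putting weight $2$ on the two points in turn composes two reflections into a translation.

\subsection{Random Weightings with Dependence Across Iterations}

Let $D_1,D_2,\ldots$ be random diagonal $(n\times n)$-matrices, and let $\alpha_k>0$ be deterministic. The algorithm of \cite{CM25} is
\begin{align*}
\whw_{k+1}=\whw_k+\alpha_k\cdot X\tran D_k^2\big(\bfY-X\whw_k\big).
\end{align*}
Fix a positive definite diagonal target matrix $M_2$. For identically distributed weights, this is $\E[D_1^2]$. Write $\whbbX=X\tran M_2X$, let $\mu$ be its smallest non-zero eigenvalue, and let $\whw$ be the minimum-norm minimizer of $\norm{M_2^{1/2}(\bfY-X\bfw)}_2$. We abbreviate
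\begin{align*}
\bfz_k=\whw_k-\whw,\quad A_k=\E\big[\bfz_k\bfz_k\tran\big],\quad\bfr=\bfY-X\whw,\quad H_k=X\tran D_k^2X,\quad\Delta_k=D_k^2-M_2.
\end{align*}
The normal equations $X\tran M_2\bfr=\bfzero$ give
\begin{align}
\label{eq::rec}
\bfz_{k+1}=\bfz_k+\alpha_kX\tran D_k^2(\bfr-X\bfz_k)=\big(I-\alpha_k\whbbX\big)\bfz_k+\alpha_kX\tran\Delta_k(\bfr-X\bfz_k).
\end{align}
We say that the weights \emph{average at rate} $\gamma\in(0,1]$ if, for some $K<\infty$,
\begin{align}
\label{eq::avg}
\norm[\bigg]{\frac1N\sum_{\ell=m+1}^{m+N}\Delta_\ell}_{L^2}\leq K\cdot N^{-\gamma}\qquad\text{for all }m\geq0,\ N\geq1.
\end{align}
This involves only the means and autocovariances of the $n$ scalar sequences $(D_{k,ii}^2)_{k\geq1}$.

\section{Convergence Analysis for Dependent Random Weightings}
\label{sec::conv}

\subsection{Convergence of the Second Moment}

To treat dependent weights and unbounded weights together, we use an auxiliary $\sigma$-algebra that carries the dependence.

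\begin{assumption}
\label{ass::main}
\begin{enumerate}
\item The initialization $\whw_1$ is deterministic and orthogonal to $\ker(X)$.
\item There is a $\sigma$-algebra $\calG$, conditionally on which the $D_k$ are independent. There are constants $\tau$ and $R\geq\norm{\whbbX}$ such that, almost surely for all $k$,
\begin{align*}
\E[D_k^4\mid\calG]\preceq\tau^2\cdot\E[D_k^2\mid\calG],\qquad\E[H_k^2\mid\calG]\preceq R\cdot\E[H_k\mid\calG],
\end{align*}
and these expectations are finite.
\item The step-sizes are either \emph{vanishing}, meaning $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, or \emph{constant}, meaning $\alpha_k=\alpha\leq(2-\eps)/R$ for a fixed $\eps\in(0,1]$.
\end{enumerate}
\end{assumption}

The second inequality in (b) only serves to define $R$. Since $H_k^2\preceq\norm{X}^2X\tran D_k^4X$, it holds whenever $R\geq\tau^2\norm{X}^2$. Two choices of $\calG$ are of main interest.

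\emph{Bounded weights with any joint law.} If $\norm{D_k}\leq\tau$, take $\calG=\sigma(D_1,D_2,\ldots)$. Conditional independence is then automatic. In particular, the weights may be chosen by looking at past iterates. The step-size restriction is that of Lemma \ref{lem::det}, so its threshold is sharp.

\emph{The setting of \cite{CM25}.} For i.i.d.\ weights with finite fourth moment, take $\calG$ trivial. Let $\Sigma_D$ be the covariance matrix of the diagonal of $D_1^2$. Then $\E[H_1^2]=\whbbX^2+X\tran(\Sigma_D\odot XX\tran)X$, so we may take $R=\norm{\whbbX}+\norm{X}^4\norm{\Sigma_D}/\mu$. The conditions
\begin{align}
\label{eq::cm}
\alpha\cdot\norm{\whbbX}<1,\qquad\alpha<\frac{\mu}{\mu^2+\norm{X}^4\norm{\Sigma_D}}
\end{align}
imposed in \cite{CM25} imply $\alpha R<2$, and \eqref{eq::avg} holds with $\gamma=1/2$.

For a random vector or matrix $Z$, write $\cn{Z}=\E[\norm{Z}_F^2\mid\calG]^{1/2}$. Set
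\begin{align*}
t_k=\sum_{\ell=1}^k\alpha_\ell,\qquad P_{j,k}=\prod_{\ell=j+1}^k\big(I-\alpha_\ell\whbbX\big),\qquad U_{j,k}=\sum_{\ell=j+1}^k\alpha_\ell\Delta_\ell,
\end{align*}
with the conventions $t_0=0$ and $\alpha_0=1$. Let $\nu=\mu$ for vanishing step-sizes and $\nu=\eps\mu/2$ for constant ones.

\begin{lemma}
\label{lem::master}
Under Assumption \ref{ass::main}, almost surely for all $k\geq1$, we have $\cn{\bfz_k}\leq C$ and
\begin{align*}
\cn{\bfz_{k+1}}\leq Ce^{-\nu t_k}+C\sum_{j=0}^{k-1}(\alpha_j+\alpha_{j+1})\cdot e^{-\nu(t_k-t_j)}\cdot\cn{U_{j,k}}.
\end{align*}
\end{lemma}

The constant is deterministic, and the right-hand side involves only linear statistics of the squared weights. No exceptional event is excluded, so the inequality can be integrated under any joint law. This leads to our main result.

\begin{theorem}
\label{thm::main}
Suppose Assumption \ref{ass::main} holds and the weights average at rate $\gamma\in(0,1]$.
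\begin{enumerate}
\item For vanishing, non-increasing step-sizes, $A_k\to0$. Monotonicity is not needed for this if the $\Delta_k$ are centered and uncorrelated. If the step-sizes are vanishing, non-increasing, and satisfy
\begin{align}
\label{eq::slow}
\limsup_{k\to\infty}\big(\alpha_{k+1}^{-1}-\alpha_k^{-1}\big)<\mu/\gamma,
\end{align}
then $\norm{A_{k+1}}\leq C\alpha_k^{2\gamma}$. If $\alpha_k=\alpha/k$ with any $\alpha>0$, then
\begin{align*}
\norm{A_{k+1}}\leq C\cdot\begin{cases}k^{-2\min\{\gamma,\alpha\mu\}}&\text{if }\alpha\mu\neq\gamma,\\ k^{-2\gamma}\log^2(k+1)&\text{if }\alpha\mu=\gamma.\end{cases}
\end{align*}
\item For a constant step-size, $\norm{A_{k+1}}\leq C(e^{-c\alpha k}+\alpha^{2\gamma})$. If $(D_k)_{k\geq1}$ is stationary, there is a matrix $A_\infty$, not depending on $\whw_1$, such that
\begin{align*}
\norm{A_{k+1}-A_\infty}\leq C\big(e^{-c\alpha k}+k^{-2\gamma}\big).
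\end{align*}
The term $k^{-2\gamma}$ can be omitted if $\E[D_k^2\mid\calG]=M_2$ for all $k$. For i.i.d.\ weights under \eqref{eq::cm}, the bound can be replaced by $C_\alpha(1-\alpha\mu)^k$, with $C_\alpha$ depending on $\alpha$.
\end{enumerate}
\end{theorem}

Up to the values of the constants, this contains both parts of Theorem 3.4 in \cite{CM25}. In their setting, it improves the exponent $\alpha\mu$ to the classical $\min\{1,2\alpha\mu\}$, with a logarithmic factor at $2\alpha\mu=1$, and lifts the restriction on $\alpha$ in part (a). It also removes a factor of order $k$ in part (b). The main gain is that the rates in part (a) survive for bounded weights that are merely uncorrelated, and adapt to every other averaging rate.

\subsection{Necessity of the Averaging Condition and the Leading Term}

Multiplying all weights by a common factor does not move the least squares solution, so a converse requires a normalization. We fix the total weight, as happens for a fixed batch size. We call $X$ \emph{connected} if $n\geq2$ and any two rows belong to a common minimal linearly dependent set of rows. This holds, for example, if $n>d$ and any $d$ rows are linearly independent.

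\begin{theorem}
\label{thm::converse}
Suppose Assumption \ref{ass::main} holds, $X$ is connected, and $\Tr(D_k^2)=\Tr(M_2)$ almost surely for all $k$. Keep the law of the weights fixed while the labels and step-sizes vary.
\begin{enumerate}
\item Let $\alpha_k=\alpha/k$ and $0<\gamma<\min\{1,\alpha\mu\}$. Then $\norm{A_k}=O(k^{-2\gamma})$ for every $\bfY$ if, and only if, $\norm{k^{-1}\sum_{\ell=1}^k\Delta_\ell}_{L^2}=O(k^{-\gamma})$.
\item Let the weights be stationary, the step-size constant, and $\gamma\in(0,1]$. Then $\limsup_k\norm{A_k}=O(\alpha^{2\gamma})$ as $\alpha\to0$ for every $\bfY$ if, and only if, the weights average at rate $\gamma$.
\end{enumerate}
\end{theorem}

In this setting, the exponent $\gamma$ therefore describes each individual weighting scheme, and not only the worst one. The constants in Theorem \ref{thm::main} inherit a poor dependence on $\beta$ and $\varrho$ from Lemma \ref{lem::det}. With slightly more integrability, this dependence moves into a remainder term. Let $\Sigma_{j,\ell}$ be the matrix with entries $\E[\Delta_{j,ii}\Delta_{\ell,i'i'}]$, $1\leq i,i'\leq n$.

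\begin{theorem}
\label{thm::lead}
Suppose Assumption \ref{ass::main} holds with vanishing, non-increasing step-sizes that satisfy \eqref{eq::slow}, where $\gamma\in(0,1)$. Suppose that, for some $p>2$, the bound \eqref{eq::avg} holds with the norm $\E[\cn{\cdot}^p]^{1/p}$ in place of $\norm{\cdot}_{L^2}$. Then
\begin{align*}
A_{k+1}=\sum_{j,\ell=1}^k\alpha_j\alpha_\ell\cdot P_{j,k}X\tran\big(\Sigma_{j,\ell}\odot\bfr\bfr\tran\big)XP_{\ell,k}+o\big(\alpha_k^{2\gamma}\big).
\end{align*}
\end{theorem}

By Jensen's inequality, it suffices that \eqref{eq::avg} holds in $L^p$. For i.i.d.\ weights and trivial $\calG$, no additional moment is needed.

\section{Properties of Specific Dependent Weightings}
\label{sec::spec}

Several known rates follow from Theorem \ref{thm::main} by checking \eqref{eq::avg}. Weights driven by a finite irreducible Markov chain average at rate $1/2$. So does adaptive importance sampling that selects point $i$ with a probability $p_{k,i}$ bounded away from zero and assigns it the squared weight $M_{2,ii}/p_{k,i}$. Any rule that visits each point once per epoch averages at rate $1$, even if the order is adversarial.

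The theorem also applies where these structures are absent. Every bounded stationary sequence whose squared weights have autocovariances $O(\ell^{-2\gamma})$ at lag $\ell$, with $\gamma<1/2$, averages at rate $\gamma$. Another example is $m$-wise independence, where any $m$ of the matrices $D_k$ are independent. If $n$ is a power of two, $k$ steps of $m$-wise independent uniform sampling require only $O(m\log(kn))$ random bits. For bounded, identically distributed weights, pairwise independence gives $\gamma=1/2$. Four-wise independence gives \eqref{eq::avg} in $L^4$, so the leading term in Theorem \ref{thm::lead} is the same as under full independence.

For constant step-sizes, we can determine the effect of every level of independence. Write $A_k\ind$ and $A_\infty\ind$ for the second moment and its limit when the weights are replaced by independent copies of $D_1$. Under \eqref{eq::cm}, $A_\infty\ind$ is the explicit matrix in Theorem 3.4(b) of \cite{CM25}.

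\begin{theorem}
\label{thm::kwise}
Fix an integer $q\geq1$ and $\eps\in(0,1]$.
\begin{enumerate}
\item Let the $D_k$ be identically distributed and $2q$-wise independent, with $\norm{D_k}\leq\tau$ and $\E[D_k^2]=M_2$. For deterministic $\whw_1\perp\ker(X)$ and a constant step-size with $\alpha\tau^2\norm{X}^2\leq2-\eps$,
\begin{align*}
\norm[\big]{A_{k+1}-A_\infty\ind}\leq C\big(e^{-c\alpha k}+\alpha^q\big)\qquad\text{for all }k\geq1.
\end{align*}
\item Let $X=(1,2)\tran$ and $\bfY=(2,-1)\tran$. For every sufficiently small $\alpha$, there is a stationary, $(2q+1)$-wise independent sequence of uniformly sampled data points for which SGD satisfies $A_\infty-A_\infty\ind\geq c\alpha^q$, with $c>0$ depending only on $q$.
\end{enumerate}
\end{theorem}

The required level of independence does not grow with the number of iterations. Since $A_\infty\ind=O(\alpha)$, four-wise independence preserves the term of order $\alpha$, whereas three-wise independence can change it.

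Two further features of Theorem \ref{thm::main}(b) are unavoidable. Fix $\gamma<1$ and draw $L\in\{1,2,4,\ldots\}$ with probability proportional to $L^{-2\gamma}$. Let $\omega_k$ alternate between runs of $L$ zeros and $L$ ones, with a uniformly random phase. This sequence is stationary. It averages to $1/2$ at rate $\gamma$, because $\sum_LL^{-2\gamma}\min\{N,L\}^2\leq CN^{2-2\gamma}$. Moreover,
\begin{align}
\label{eq::idle}
\bbP(\omega_1=\cdots=\omega_N=0)\geq\tfrac14\cdot\bbP(L\geq2N)\geq cN^{-2\gamma}.
\end{align}
First, take $X=1$, $\bfY=0$, $\whw_1=1$, $D_k=\omega_k$, and $\alpha\leq1$. Then $A_\infty=0$, while $A_{k+1}\geq ck^{-2\gamma}$ by \eqref{eq::idle}. Hence, the polynomial rate of convergence to $A_\infty$ is optimal.

Second, the constants cannot depend on the data only through norms and eigenvalues. Take rows $(1,0)$, $(1,\eta)$, $(0,1)$ with small $\eta>0$, labels $0,1,0$, weights $D_k=\mathrm{diag}(1,1,\omega_k)$, and $\alpha\leq1/4$. While $\omega_k=0$, the distance to $(0,1/\eta)\tran$ shrinks by a factor of at most $1-\alpha\eta^2/3$ per step. A run of $N=\lceil3/(\alpha\eta^2)\rceil$ zeros starting at time $k$ thus forces $\norm{\bfz_k}_2+\norm{\bfz_{k+N}}_2\geq c/\eta$. By \eqref{eq::idle}, $\norm{A_\infty}\geq c\eta^{4\gamma-2}\alpha^{2\gamma}$, with $c$ independent of $\eta$. For $\gamma<1/2$, the coefficient of $\alpha^{2\gamma}$ diverges as $\eta\to0$, although $\whbbX\to\mathrm{diag}(2,1/2)$.

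\section{Discussion and Outlook}
\label{sec::disc}

On a finite data set, the order of the mean-square error is controlled by how fast the weights average out. Further independence determines finer terms, with one power of the step-size gained for every two levels.

Some questions remain. Our constants can be exponential in the squared rank of $X$. The last example shows that some dependence on the geometry of the rows is necessary, but we do not know its correct size. At the critical value $\alpha\mu=\gamma$, we obtain a squared logarithm, whereas one logarithm suffices for independent weights. Finally, adaptive weights are covered when their time averages approach a deterministic target. Rules whose long-run weights are selected by the trajectory itself may have several limits, and our results do not say which one is reached.

\appendix

\section{Proofs for Section \ref{sec::gd}}

\subsection{Proof of Lemma \ref{lem::det}}

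Dividing $\bfX_i$ and $Y_i$ by $\norm{\bfX_i}_2$ and multiplying $W_{k,ii}$ by $\norm{\bfX_i}_2^2$ does not change \eqref{eq::det}. We may thus assume that all rows have unit length. For a set $E$ of row indices, let $\Pi_E$ be the orthogonal projection onto the span of these rows, and call the dimension of this span the rank of $E$. We first separate the rows that are nearly orthogonal to a given vector from the others.

\begin{lemma}
\label{lem::gap}
Let $\bfv\neq\bfzero$ lie in the span of $E$. There are $F\subset E$ of smaller rank and $\delta\in[\delta_0\norm{\bfv}_2,\norm{\bfv}_2]$ such that $\norm{\Pi_F\bfv}_2\leq\delta/4$ and $\abs{\bfX_i\tran\bfv}\geq2\delta$ for all $i\in E\setminus F$.
\end{lemma}

\begin{proof}
Assume $\norm{\bfv}_2=1$ and set $\delta_m=\delta_0(10/\beta)^m$, which is at most $1$ for $m\leq\varrho$. We construct sets $F_m\subset E$ of rank $m$ that contain all rows of $E$ in their span and satisfy $\norm{\Pi_{F_m}\bfv}_2\leq\delta_m/4$. Start with $F_0=\emptyset$. If $(F_m,\delta_m)$ is not as required, some $i\in E\setminus F_m$ has $\abs{\bfX_i\tran\bfv}<2\delta_m$. Let $F_{m+1}$ consist of the rows of $E$ in the span of $F_m\cup\{i\}$. The vector $(I-\Pi_{F_m})\bfX_i$ has length at least $\beta$, so
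\begin{align*}
\norm{\Pi_{F_{m+1}}\bfv}_2\leq\frac{\delta_m}{4}+\frac{2\delta_m+\delta_m/4}{\beta}\leq\frac{\delta_{m+1}}{4}.
\end{align*}
Since $\norm{\Pi_E\bfv}_2=1$, the construction stops before reaching the rank of $E$.
\end{proof}

Set $G_j^E=\sum_{i\in E}W_{j,ii}\bfX_i\bfX_i\tran$, so that $0\preceq G_j^E\preceq G_j$. An \emph{$E$-trajectory} is a sequence with $\bfv_{j+1}=(I-G_j^E)\bfv_j$ for $j=1,\ldots,k$. Its \emph{flow} is $\sum_{j\leq k}\sum_{i\in E}W_{j,ii}\abs{\bfX_i\tran\bfv_j}$. The component $(I-\Pi_E)\bfv_j$ stays constant and does not affect the flow. Since $\norm{G_j^E}\leq2-\eps$,
\begin{align}
\label{eq::energy}
\norm{\bfv_j}_2^2-\norm{\bfv_{j+1}}_2^2\geq\eps\cdot\bfv_j\tran G_j^E\bfv_j.
\end{align}

\begin{lemma}
\label{lem::flow}
Let $E$ have rank at most $m$. For all weights with $\norm{G_j}\leq2-\eps$, the flow of an $E$-trajectory is at most $B_m\norm{\Pi_E\bfv_1}_2$, where $B_m=(4/(\eps\delta_0))^m-1$.
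\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. We may assume that $\bfv_1$ lies in the span of $E$, and we cut the trajectory into phases. Suppose a phase starts at time $a$. If $\bfv_a=\bfzero$, there is no further flow. Otherwise, choose $F$ and $\delta$ for $\bfv_a$ by Lemma \ref{lem::gap}. Let $b$ be the first later time with $\norm{\bfv_b-\bfv_a}_2>\delta$. The phase is then \emph{finished}, and the next one starts at $b$. If no such time exists, set $b=k+1$.

Let $f$ and $g$ be the flows contributed during $a\leq j<b$ by the rows in $E\setminus F$ and in $F$, respectively. At these times, $\abs{\bfX_i\tran\bfv_j}\geq\delta$ for $i\in E\setminus F$. Together with \eqref{eq::energy}, this gives
\begin{align}
\label{eq::outer}
\delta f\leq\sum_{j=a}^{b-1}\bfv_j\tran G_j^E\bfv_j,\qquad f\leq\frac{\norm{\bfv_a}_2^2-\norm{\bfv_b}_2^2}{\eps\delta}\leq\frac{2}{\eps\delta_0}\big(\norm{\bfv_a}_2-\norm{\bfv_b}_2\big).
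\end{align}
During the phase, $\bfv_{j+1}=(I-G_j^F)\bfv_j+\bfp_j$ with $\sum_j\norm{\bfp_j}_2\leq f$. By linearity, the trajectory is a sum of $F$-trajectories, started from $\bfv_a$ at time $a$ and from each $\bfp_j$ at time $j+1$. The induction hypothesis and $\norm{I-G_j^F}\leq1$ yield
\begin{align*}
g\leq B_{m-1}\big(\delta/4+f\big),\qquad\norm{\bfv_b-\bfv_a}_2\leq2\norm{\Pi_F\bfv_a}_2+f\leq\delta/2+f.
\end{align*}
A finished phase therefore has $f>\delta/2$, and so $f+g\leq(1+\frac32B_{m-1})f$. At most one phase is unfinished, and it obeys the same bound with the extra term $B_{m-1}\norm{\bfv_1}_2/4$. Summing the telescoping bounds in \eqref{eq::outer}, the total flow is at most
\begin{equation*}
\Big(\frac{2+3B_{m-1}}{\eps\delta_0}+\frac{B_{m-1}}{4}\Big)\norm{\bfv_1}_2\leq B_m\norm{\bfv_1}_2.\qedhere
\end{equation*}
\end{proof}

To prove part (a), fix a unit vector $\bfv$ and set $\bfv_j=(I-G_{j+1})\cdots(I-G_k)\bfv$ for $0\leq j\leq k$. Unfolding \eqref{eq::det} gives
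\begin{align*}
\bfv\tran\bfw_{k+1}=\bfv_0\tran\bfw_1+\sum_{j=1}^k\sum_{i=1}^nY_i\cdot W_{j,ii}\cdot\bfX_i\tran\bfv_j.
\end{align*}
The sequence $\bfv_k,\ldots,\bfv_0$ is a trajectory for the reversed weights $W_k,\ldots,W_1$. By Lemma \ref{lem::flow}, the right-hand side is at most $\norm{\bfw_1}_2+B_\varrho\max_i\abs{Y_i}$.

For part (b), assume $\bfw_1\neq\bfzero$ and consider the first phase of $\bfw_1,\ldots,\bfw_{k+1}$, with $E$ the set of all rows. If it is finished, \eqref{eq::outer} gives $\sum_j\bfw_j\tran G_j\bfw_j\geq\delta f\geq\delta^2/2$. Otherwise, any single row $i\notin F$ contributes at least $\delta^2\sum_jW_{j,ii}\geq\delta^2$ to this sum. Since $\delta\geq\delta_0\norm{\bfw_1}_2$, the claim follows.

\section{Proofs for Section \ref{sec::conv}}

All $\bfz_k$ lie in $\ker(X)^\perp$. From now on, we regard $\whbbX$, $H_k$, and $P_{j,k}$ as operators on this subspace. For vanishing step-sizes, $\norm{I-\alpha_k\whbbX}=1-\alpha_k\mu$ for large $k$. For constant ones, $\norm{I-\alpha\whbbX}\leq\max\{1-\alpha\mu,1-\eps\}\leq1-\eps\alpha\mu/2$. In both cases,
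\begin{align}
\label{eq::prop}
\norm{P_{j,k}}\leq Ce^{-\nu(t_k-t_j)}.
\end{align}
Conditional calculations take place under a regular conditional law given $\calG$, which makes the $D_k$ independent. We write
\begin{align*}
\overline H_k=\E[H_k\mid\calG],\qquad\overline\Delta_k=\E[\Delta_k\mid\calG],\qquad\Gamma_k=\Delta_k-\overline\Delta_k.
\end{align*}
Jensen's inequality and Assumption \ref{ass::main}(b) give $\E[D_k^2\mid\calG]\preceq\tau^2I$ and $\E[D_k^4\mid\calG]\preceq\tau^4I$. They also give $\overline H_k^2\preceq R\overline H_k$, so $\norm{\overline H_k}\leq R$.

\subsection{Proof of Lemma \ref{lem::master}}

Since $D_k$ and $\bfz_k$ are conditionally independent, \eqref{eq::rec} implies
\begin{align}
\label{eq::incr}
\cn{\bfz_{k+1}-\bfz_k}\leq\alpha_k\tau^2\norm{X}\big(\norm{\bfr}_2+\norm{X}\cdot\cn{\bfz_k}\big).
\end{align}
Choose $k_0$ with $\alpha_kR\leq2-\eps$ for all $k\geq k_0$. Here we take $k_0=1$ for constant step-sizes and $\eps=1$ for vanishing ones. By \eqref{eq::incr}, $\cn{\bfz_k}\leq C$ for $k\leq k_0$.

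The conditional mean $\bfm_k=\E[\bfz_k\mid\calG]$ follows \eqref{eq::det} with labels $\bfr$ and weights $\alpha_k\E[D_k^2\mid\calG]$. Lemma \ref{lem::det}(a), applied from time $k_0$, gives $\norm{\bfm_k}_2\leq C$ for all $k$. We bound the conditional covariance matrix $\Xi_k$ of $\bfz_k$ by an induction in the semi-definite order, in the manner of \cite{JKK17}. In
\begin{align*}
\bfz_{k+1}-\bfm_{k+1}=(I-\alpha_kH_k)(\bfz_k-\bfm_k)+\alpha_kX\tran\Gamma_k(\bfr-X\bfm_k),
\end{align*}
the two terms are conditionally uncorrelated, because $\bfz_k-\bfm_k$ is conditionally centered and independent of $D_k$. For any $\bfv$, the Cauchy--Schwarz inequality gives
\begin{align*}
\E\Big[\big(\bfv\tran X\tran\Gamma_k(\bfr-X\bfm_k)\big)^2\Bigm\vert\calG\Big]\leq\norm{\bfr-X\bfm_k}_2^2\cdot\bfv\tran X\tran\E[D_k^4\mid\calG]X\bfv\leq C\cdot\bfv\tran\overline H_k\bfv.
\end{align*}
For $k\geq k_0$, we also have
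\begin{align}
\label{eq::square}
\E\big[(I-\alpha_kH_k)^2\mid\calG\big]\preceq I-\eps\alpha_k\overline H_k.
\end{align}
Hence, $\Xi_k\preceq\lambda I$ implies $\Xi_{k+1}\preceq\lambda I-\alpha_k(\eps\lambda-C\alpha_k)\overline H_k$. As $\alpha_k\leq2/R$, a sufficiently large constant $\lambda$ satisfies $\Xi_k\preceq\lambda I$ for all $k$. This proves $\cn{\bfz_k}\leq C$.

Set $\bfe_j=\bfr-X\bfz_j$. We now know that $\cn{\bfe_j}\leq C$ and, by \eqref{eq::incr}, that $\cn{\bfe_{j+1}-\bfe_j}\leq C\alpha_j$. Unfolding \eqref{eq::rec} yields
\begin{align}
\label{eq::duhamel}
\bfz_{k+1}=P_{0,k}\bfz_1+\sum_{j=1}^k\alpha_jP_{j,k}X\tran\overline\Delta_j\bfe_j+\sum_{j=1}^k\alpha_jP_{j,k}X\tran\Gamma_j\bfe_j.
\end{align}
With $\overline U_{j}=\E[U_{j,k}\mid\calG]$, conditional independence gives
\begin{align}
\label{eq::pyth}
\cn{U_{j,k}}^2=\norm{\overline U_j}_F^2+\sum_{\ell=j+1}^k\alpha_\ell^2\cn{\Gamma_\ell}^2.
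\end{align}
Since $\alpha_j\overline\Delta_j=\overline U_{j-1}-\overline U_j$ and $\overline U_k=0$, summation by parts turns the first sum in \eqref{eq::duhamel} into
\begin{align*}
P_{1,k}X\tran\overline U_0\bfe_1+\sum_{j=1}^{k-1}P_{j+1,k}\Big(X\tran\overline U_j(\bfe_{j+1}-\bfe_j)+\alpha_{j+1}\whbbX X\tran\overline U_j\bfe_j\Big).
\end{align*}
The matrices $\overline U_j$ are $\calG$-measurable. By \eqref{eq::prop} and \eqref{eq::pyth}, the conditional norm of this expression is at most $C\sum_{j=0}^{k-1}\pi_j\cn{U_{j,k}}$, where $\pi_j=(\alpha_j+\alpha_{j+1})e^{-\nu(t_k-t_j)}$.

The second sum in \eqref{eq::duhamel} consists of conditional martingale differences. Telescoping shows $e^{-\nu(t_k-t_\ell)}\leq C\sum_{j=0}^{\ell-1}\pi_j$, so its conditional norm is at most
\begin{align*}
C\bigg(\sum_{\ell=1}^k\Big(\sum_{j<\ell}\pi_j\Big)^2\alpha_\ell^2\cn{\Gamma_\ell}^2\bigg)^{1/2}\leq C\sum_{j=0}^{k-1}\pi_j\Big(\sum_{\ell=j+1}^k\alpha_\ell^2\cn{\Gamma_\ell}^2\Big)^{1/2}\leq C\sum_{j=0}^{k-1}\pi_j\cn{U_{j,k}},
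\end{align*}
by Minkowski's inequality and \eqref{eq::pyth}. This completes the proof.

\subsection{Proof of Theorem \ref{thm::main}}

\paragraph{Bounds on $A_k$.}
Let the step-sizes be non-increasing, and let $N(x)$ count the indices $\ell\in(j,k]$ with $\alpha_\ell>x$. Then $U_{j,k}=\int_0^{\alpha_{j+1}}\sum_{\ell=j+1}^{j+N(x)}\Delta_\ell\,\mathrm dx$ and $\int_0^{\alpha_{j+1}}N(x)\,\mathrm dx=t_k-t_j$. By \eqref{eq::avg} and H\"older's inequality,
\begin{align*}
\norm{U_{j,k}}_{L^2}\leq K\int_0^{\alpha_{j+1}}N(x)^{1-\gamma}\,\mathrm dx\leq K\alpha_{j+1}^\gamma(t_k-t_j)^{1-\gamma}.
\end{align*}
Take $L^2$-norms in Lemma \ref{lem::master} and absorb the power of $t_k-t_j$ into the exponential. For any fixed $\nu'\in(0,\nu)$, this gives
\begin{align}
\label{eq::conv}
\norm{\bfz_{k+1}}_{L^2}\leq Ce^{-\nu t_k}+C\sum_{j=0}^{k-1}(\alpha_j+\alpha_{j+1})e^{-\nu'(t_k-t_j)}\cdot\alpha_{j+1}^\gamma.
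\end{align}
For every $c>0$, comparison with an integral shows that
\begin{align}
\label{eq::kernel}
\sup_k\sum_{j=0}^{k-1}(\alpha_j+\alpha_{j+1})e^{-c(t_k-t_j)}\leq C,
\end{align}
and each fixed summand vanishes as $k\to\infty$. Since $\norm{A_k}\leq\norm{\bfz_k}_{L^2}^2$, we obtain $A_k\to0$ for vanishing step-sizes, as well as the first bound in part (b). If the $\Delta_k$ are centered and uncorrelated, then $\norm{U_{j,k}}_{L^2}^2\leq K^2(t_k-t_j)\sup_{\ell>j}\alpha_\ell$ without monotonicity, and $A_k\to0$ follows in the same way.

Under \eqref{eq::slow}, there is $b\in(0,\mu/\gamma)$ with $\alpha_\ell/\alpha_{\ell+1}\leq1+b\alpha_\ell$ for large $\ell$. Consequently,
\begin{align}
\label{eq::ratio}
\alpha_j\leq C\alpha_ke^{b(t_k-t_j)}\qquad\text{for }0\leq j\leq k.
\end{align}
Choosing $\nu'\in(b\gamma,\mu)$ in \eqref{eq::conv} and applying \eqref{eq::kernel} gives $\norm{\bfz_{k+1}}_{L^2}\leq C\alpha_k^\gamma$.

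For $\alpha_k=\alpha/k$, set $T_k=\sum_{\ell=1}^k\Delta_\ell$. We only use $\norm{T_k}_{L^2}\leq Kk^{1-\gamma}$. The identity
\begin{align*}
U_{j,k}=\alpha\bigg(\frac{T_k}{k}-\frac{T_j}{j+1}+\sum_{\ell=j+1}^{k-1}\frac{T_\ell}{\ell(\ell+1)}\bigg)
\end{align*}
shows $\norm{U_{j,k}}_{L^2}\leq C(j+1)^{-\gamma}$. As $e^{-\mu(t_k-t_j)}\leq((j+1)/k)^{\alpha\mu}$, Lemma \ref{lem::master} yields
\begin{align}
\label{eq::harm}
\norm{\bfz_{k+1}}_{L^2}\leq Ck^{-\alpha\mu}\sum_{j=1}^kj^{\alpha\mu-\gamma-1},
\end{align}
which completes part (a).

\paragraph{Convergence for stationary weights.}
Let the step-size be constant and fix $m\geq0$. Define $\bfz_j'$ by running \eqref{eq::rec} from $\bfz'_{m+1}=\bfz_1$ with the weights $D_{m+1},D_{m+2},\ldots$ By stationarity, $\bfz'_{m+k+1}$ has the law of $\bfz_{k+1}$. Lemma \ref{lem::master} applies to the shifted weights, so $\cn{\bfz_j'}\leq C$ uniformly in $m$. The difference $\bfy_j=\bfz_j-\bfz_j'$ satisfies $\bfy_{j+1}=(I-\alpha H_j)\bfy_j$, and the conditional Cauchy--Schwarz inequality gives
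\begin{align}
\label{eq::cauchy}
\norm{A_{m+k+1}-A_{k+1}}\leq C\cdot\E\big[\cn{\bfy_{m+k+1}}\big].
\end{align}

Call an interval $[a,b)$ of integers \emph{complete} if $\alpha\norm{\bfX_i}_2^2\sum_{j=a}^{b-1}\E[D_{j,ii}^2\mid\calG]\geq1$ for all $i$. This event is $\calG$-measurable. For $j\geq a>m$, the vectors $\bfv_j=\E[\bfy_j\mid\calG,\bfy_a]$ satisfy $\bfv_a=\bfy_a$ and $\bfv_{j+1}=(I-\alpha\overline H_j)\bfv_j$. On a complete interval, \eqref{eq::square}, Jensen's inequality, and Lemma \ref{lem::det}(b) give
\begin{align*}
\cn{\bfy_a}^2-\cn{\bfy_b}^2\geq\eps\alpha\sum_{j=a}^{b-1}\E\big[\bfy_j\tran\overline H_j\bfy_j\mid\calG\big]\geq\eps\alpha\sum_{j=a}^{b-1}\E\big[\bfv_j\tran\overline H_j\bfv_j\mid\calG\big]\geq\frac{\eps\delta_0^2}{2}\cn{\bfy_a}^2.
\end{align*}
By \eqref{eq::square}, $\cn{\bfy_j}$ never increases. Hence, $\cn{\bfy_{m+k+1}}\leq C\vartheta^J$, where $\vartheta=(1-\eps\delta_0^2/2)^{1/2}$ and $J$ is the largest number of disjoint complete intervals in $(m,m+k]$.

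Let $m_*=\min_iM_{2,ii}$ and $N_0=\lceil2/(\alpha m_*\min_i\norm{\bfX_i}_2^2)\rceil\leq C/\alpha$. An interval of length $N\geq N_0$ is complete if the average of $\overline\Delta_j$ over it has norm at most $m_*/2$. By \eqref{eq::avg} and the inequalities of Jensen and Chebyshev, it is incomplete with probability at most $CN^{-2\gamma}$. For $1\leq h\leq h_*=\lfloor k/(2N_0)\rfloor$, choose $2h$ disjoint intervals of length $\lfloor k/(2h)\rfloor$ in $(m,m+k]$. If $J<h$, more than half of them are incomplete, so Markov's inequality gives $\bbP(J<h)\leq C(h/k)^{2\gamma}$. Therefore,
\begin{align*}
\E\big[\vartheta^J\big]\leq\vartheta^{h_*}+\sum_{h=1}^{h_*}\vartheta^{h-1}\bbP(J<h)\leq C\big(e^{-c\alpha k}+k^{-2\gamma}\big).
\end{align*}
If all $\overline\Delta_j$ vanish, so does the sum over $h$. By \eqref{eq::cauchy}, $A_k$ is a Cauchy sequence, and letting $m\to\infty$ gives the stated rate. The same argument with $m=0$ and a different starting point for $\bfz'$ shows that the limit does not depend on the initialization.

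Finally, let the weights be i.i.d.\ and assume \eqref{eq::cm}. Expanding \eqref{eq::rec}, as in Lemma 3.3 of \cite{CM25}, gives $A_{k+1}-A_\infty=\mathcal S(A_k-A_\infty)+\rho_k$. Here $\mathcal S(A)=\E[(I-\alpha H_1)A(I-\alpha H_1)]$, and $\rho_k$ is linear in $\E[\bfz_k]$, so it is $O((1-\alpha\mu)^k)$. Since $\mathcal S$ preserves the semi-definite order, its norm on symmetric matrices equals
\begin{align*}
\norm{\mathcal S(I)}\leq(1-\alpha\mu)^2+\alpha^2\norm{X}^4\norm{\Sigma_D}<1-\alpha\mu.
\end{align*}
The last inequality is strict, so unfolding the recursion and summing a geometric series proves the final claim.

\subsection{Proof of Theorem \ref{thm::converse}}

Sufficiency follows from \eqref{eq::harm} and Theorem \ref{thm::main}(b). For necessity, rewrite \eqref{eq::rec} as
\begin{align}
\label{eq::invert}
X\tran\Delta_\ell\bfr=\alpha_\ell^{-1}(\bfz_{\ell+1}-\bfz_\ell)+H_\ell\bfz_\ell,
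\end{align}
and note that $\norm{H_\ell\bfz_\ell}_{L^2}\leq C\norm{\bfz_\ell}_{L^2}\leq C\norm{A_\ell}^{1/2}$. Recall that $T_k=\sum_{\ell\leq k}\Delta_\ell$. In part (a), sum \eqref{eq::invert} and use $\sum_{\ell\leq k}\ell(\bfz_{\ell+1}-\bfz_\ell)=k\bfz_{k+1}-\sum_{\ell\leq k}\bfz_\ell$. Since $\gamma<1$, this gives
\begin{align}
\label{eq::seen}
\norm{X\tran T_k\bfr}_{L^2}=O\big(k^{1-\gamma}\big).
\end{align}
In part (b), sum \eqref{eq::invert} over $m<\ell\leq m+k$, use stationarity, and let $m\to\infty$. For small $\alpha$, this gives $\norm{X\tran T_k\bfr}_{L^2}\leq C(\alpha^{-1}+k)\alpha^\gamma$. Choosing $\alpha=1/(Rk)$ yields \eqref{eq::seen} again.

Every $\bfr\in\ker(X\tran M_2)$ is a residual, namely for $\bfY=\bfr$. So \eqref{eq::seen} holds for each vector in a basis $\bfr_1,\ldots,\bfr_s$ of this space. Since $T_k$ is diagonal with trace zero, it remains to show that $T\mapsto(X\tran T\bfr_1,\ldots,X\tran T\bfr_s)$ is injective on such matrices.

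If $T$ is mapped to zero, the diagonal matrix $TM_2^{-1}$ maps $\ker(X\tran)$ into itself. Consider a minimal dependent set of rows. The vectors of $\ker(X\tran)$ supported on this set form a line, spanned by a vector with no zero entry on the set. That vector must be an eigenvector of $TM_2^{-1}$, so the diagonal of $TM_2^{-1}$ is constant on the set. By connectedness, $T$ is a multiple of $M_2$, and $\Tr(T)=0$ forces $T=0$. Hence, $\norm{T_k}_{L^2}=O(k^{1-\gamma})$. In part (b), stationarity extends this to all windows.

\subsection{Proof of Theorem \ref{thm::lead}}

The double sum in the theorem is the second moment of $\bfu_{k+1}=\sum_{j\leq k}\alpha_jP_{j,k}X\tran\Delta_j\bfr$. Since $\norm{\bfz_{k+1}}_{L^2}\leq C\alpha_k^\gamma$, it suffices to show that
\begin{align}
\label{eq::diff}
\bfz_{k+1}-\bfu_{k+1}=P_{0,k}\bfz_1-\sum_{j=1}^k\alpha_jP_{j,k}X\tran\Gamma_jX\bfz_j-\sum_{j=1}^k\alpha_jP_{j,k}X\tran\overline\Delta_jX\bfz_j
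\end{align}
is $o(\alpha_k^\gamma)$ in $L^2$. The derivation of \eqref{eq::conv} applies unchanged to the norm $\E[\cn{\cdot}^p]^{1/p}$, so $\E[\cn{\bfz_j}^p]^{1/p}\leq C\alpha_j^\gamma$. By \eqref{eq::kernel} and \eqref{eq::ratio}, every non-negative sequence $\eta_j$ satisfies
\begin{align}
\label{eq::toeplitz}
\limsup_{k\to\infty}\ \alpha_k^{-\gamma}\sum_{j=1}^k\alpha_j^{1+\gamma}e^{-\mu(t_k-t_j)}\eta_j\leq C\limsup_{j\to\infty}\eta_j.
\end{align}

The first term in \eqref{eq::diff} is $o(\alpha_k^\gamma)$ by \eqref{eq::ratio} with $j=0$. The second is a sum of martingale differences. Its squared $L^2$-norm is at most $C\sum_j\alpha_j^{2+2\gamma}e^{-2\mu(t_k-t_j)}$, which is $o(\alpha_k^{2\gamma})$ by \eqref{eq::ratio} and \eqref{eq::toeplitz} with $\eta_j=\alpha_j$.

For the third term, fix $N$ and cut the positive integers into blocks of length $N$. A partial last block contributes $O(\alpha_k^{1+\gamma})$. In every full block, with first index $m$, replace $\alpha_j$, $P_{j,k}$, and $\bfz_j$ by $\alpha_m$, $P_{m,k}$, and $\bfz_m$. As $j\to\infty$, we have $\alpha_m/\alpha_j\to1$, and $P_{m,k}=P_{j,k}P_{m,j}$ with $P_{m,j}\to I$. By \eqref{eq::incr} and $\gamma<1$, also $\norm{\bfz_j-\bfz_m}_{L^2}=O(\alpha_j)=o(\alpha_j^\gamma)$. Since $\overline\Delta_j$ is bounded, \eqref{eq::toeplitz} shows that the replacements cost $o(\alpha_k^\gamma)$ in total.

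The average of $\overline\Delta_j$ over a block is $\calG$-measurable, bounded, and at most $KN^{-\gamma}$ in $L^2$. Its norm in $L^{2p/(p-2)}$ is therefore at most $CN^{-\gamma(1-2/p)}$. By conditioning on $\calG$ and H\"older's inequality, the modified block has $L^2$-norm at most
\begin{align*}
CN\cdot\alpha_m^{1+\gamma}e^{-\mu(t_k-t_m)}\cdot N^{-\gamma(1-2/p)},
\end{align*}
with $C$ independent of $N$. Distribute this bound over the $N$ indices of the block and apply \eqref{eq::toeplitz}. We obtain $\limsup_k\alpha_k^{-\gamma}\norm{\bfz_{k+1}-\bfu_{k+1}}_{L^2}\leq CN^{-\gamma(1-2/p)}$, and letting $N\to\infty$ completes the proof.

\section{Proofs for Section \ref{sec::spec}}

\subsection{Proof of Theorem \ref{thm::kwise}(a)}

Assumption \ref{ass::main} holds with $R=\tau^2\norm{X}^2$ and $\calG=\sigma(D_1,D_2,\ldots)$, so Lemma \ref{lem::master} gives $\norm{\bfz_k}_2\leq C$ almost surely. The same holds for independent weights. For those, Theorem \ref{thm::main}(b) with trivial $\calG$ gives
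\begin{align*}
\norm{A_{k+1}\ind-A_\infty\ind}\leq Ce^{-c\alpha k},\qquad\norm{A_\infty\ind}\leq C\alpha.
\end{align*}
Pairwise independent weights average at rate $1/2$, so the case $q=1$ follows from Theorem \ref{thm::main}(b). For $q\geq2$, we show $\norm{A_k-A_k\ind}\leq C\alpha^q$ for all $k$. By boundedness, we may assume that $\alpha$ is small. As is usual for limited independence \cite{DGJ10}, we expand into polynomials of low degree and bound the remainder.

The pair $Z_k=(\bfz_k,\bfz_k\bfz_k\tran)$ lies in a Euclidean space of vectors and symmetric matrices over $\ker(X)^\perp$. By \eqref{eq::rec}, $Z_{k+1}=Z_k+\alpha(\mathcal L_kZ_k+b_k)$, where the linear operator $\mathcal L_k$ and the vector $b_k$ are functions of $D_k$, bounded uniformly in $\alpha$. Since $\E[X\tran D_k^2\bfr]=\bfzero$, the operator $\E[\mathcal L_k]$ differs by $O(\alpha)$ from $(\bfz,A)\mapsto-(\whbbX\bfz,\whbbX A+A\whbbX)$. For small $\alpha$, the operator $\calT=I+\alpha\E[\mathcal L_k]$ thus satisfies $\norm{\calT}\leq\theta$, where $\theta=1-\alpha\mu/2\geq1/2$.

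Let $\overline Z_k$ be the mean of $Z_k$ under independent weights, so $\overline Z_{k+1}=\calT\overline Z_k+\alpha\E[b_k]$. Set
\begin{align*}
V_k=Z_k-\overline Z_k,\qquad\calB_k=\mathcal L_k-\E[\mathcal L_k],\qquad g_k=\calB_k\overline Z_k+b_k-\E[b_k].
\end{align*}
All three are bounded, and $\calB_k$ and $g_k$ are centered functions of $D_k$. Moreover, $V_1=0$ and $V_{k+1}=\calT V_k+\alpha(g_k+\calB_kV_k)$. For an interval $J=(j,k]$, let $\Psi^{(m)}_J$ be the coefficient of $x^m$ in $(\calT+x\calB_k)\cdots(\calT+x\calB_{j+1})$. Substituting $V_{k+1}=\alpha\sum_{j\leq k}\calT^{k-j}(g_j+\calB_jV_j)$ into itself $2q$ times gives
\begin{align}
\label{eq::chaos}
V_{k+1}=\sum_{m=0}^{2q-1}\alpha^{m+1}\sum_{j=1}^k\Psi^{(m)}_{(j,k]}g_j+\alpha^{2q+1}\sum_{j=1}^k\Psi^{(2q)}_{(j,k]}\big(g_j+\calB_jV_j\big).
\end{align}
The first part is a sum of products of at most $2q$ centered factors with distinct time indices, so it has mean zero. To bound the second, we cannot square $\Psi^{(2q)}_J$, as this would require $4q$-wise independence. We use bisection instead, as in the extension theorem for rough paths \cite{Lyo98}.

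\begin{lemma}
\label{lem::iter}
Let $q\geq2$ and $1\leq m\leq2q$. For every interval $J$ of length $N$, we have $\norm{\Psi_J^{(m)}}_{L^{2q/m}}\leq CN^{m/2}\theta^N$.
\end{lemma}

\begin{proof}
Dividing $\calT$ and all $\calB_\ell$ by $\theta$, we may assume $\theta=1$. A polynomial of degree at most $2q$ in the entries of the $\calB_\ell$ has the same expectation as under full independence. For independent centered summands and $s\geq2$, the Marcinkiewicz--Zygmund inequality gives
\begin{align}
\label{eq::mz}
\norm[\Big]{\sum_i\xi_i}_{L^s}\leq C\Big(\sum_i\norm{\xi_i}_{L^s}^2\Big)^{1/2}.
\end{align}
As $\norm{\Psi_J^{(1)}}_F^{2q}$ has degree $2q$, this proves the case $m=1$.

Split $J$ recursively into halves whose lengths differ by at most one. Let $\mathcal I_h$ contain the intervals at depth $h\geq0$ with at least two elements. There are at most $2^h$ of them, each of length at most $2N2^{-h}$. Write $Q^-$ and $Q^+$ for the earlier and later half of an interval $Q$. For $m\geq2$, group the terms of $\Psi_J^{(m)}$ by the smallest interval that contains all their $m$ time indices. This gives
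\begin{align}
\label{eq::bisect}
\Psi_J^{(m)}=\sum_{h\geq0}\sum_{Q\in\mathcal I_h}\sum_{i=1}^{m-1}\calT^{\max J-\max Q}\,\Psi^{(i)}_{Q^+}\Psi^{(m-i)}_{Q^-}\,\calT^{\min Q-\min J}.
\end{align}

For $m=2$, let $\Phi_h$ be the contribution of depth $h$. Then
\begin{align*}
\norm{\Phi_h}_F\leq\Lambda_h:=\sum_{Q\in\mathcal I_h}\Big(\norm{\Psi^{(1)}_{Q^+}}_F^2+\norm{\Psi^{(1)}_{Q^-}}_F^2\Big).
\end{align*}
Let $q'\geq2$ be the even number in $\{q-1,q\}$. We have $\norm{\Phi_h}_F^q\leq\norm{\Phi_h}_F^{q'}\Lambda_h^{q-q'}$. The right-hand side is a polynomial of degree $2q$, so its expectation may be computed under full independence. There, the summands of $\Phi_h$ are independent and centered, with $L^q$-norm at most $CN2^{-h}$. So, under independence, $\norm{\Phi_h}_{L^q}\leq CN2^{-h/2}$ by \eqref{eq::mz}, and $\norm{\Lambda_h}_{L^q}\leq CN$. H\"older's inequality now gives $\E[\norm{\Phi_h}_F^q]\leq CN^q2^{-h}$ under the original law. Taking $q$-th roots and summing over $h$ proves the case $m=2$.

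For $m\geq3$, apply H\"older's inequality and induction on $m$ to \eqref{eq::bisect}. The result is $\norm{\Psi_J^{(m)}}_{L^{2q/m}}\leq C\sum_h2^h(N2^{-h})^{m/2}\leq CN^{m/2}$.
\end{proof}

Taking expectations in \eqref{eq::chaos} and using Lemma \ref{lem::iter} with $m=2q$, we conclude that\begin{align*}
\norm[\big]{A_{k+1}-A_{k+1}\ind}\leq\norm[\big]{\E[V_{k+1}]}_2\leq C\alpha^{2q+1}\sum_{N\geq0}N^q\theta^N\leq C\alpha^q.
\end{align*}

\subsection{Proof of Theorem \ref{thm::kwise}(b)}

Let the sign $s_k=1$ select the first data point and $s_k=-1$ the second. Then $M_2=I/2$ and $\whw=0$, and the scalar error satisfies
\begin{align*}
z_{k+1}=\big(1-\tfrac52\alpha+\tfrac32\alpha s_k\big)z_k+2\alpha s_k.
\end{align*}
By Theorem \ref{thm::main}(b), the limit $A_\infty$ exists for the stationary signs constructed below, and we may start from $z_1=0$. Writing $s_S=\prod_{j\in S}s_j$, we get
\begin{align*}
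z_{k+1}=\sum_{\emptyset\neq S\subset\{1,\ldots,k\}}c_Ss_S,\qquad c_S=2\alpha\big(\tfrac32\alpha\big)^{\abs S-1}\big(1-\tfrac52\alpha\big)^{k+1-\min S-\abs S}.
\end{align*}
All coefficients are positive for small $\alpha$, and $A_{k+1}\ind=\sum_Sc_S^2$.

We use the standard construction of limited independence from BCH codes \cite{ABI86}. Let $N\in[1/\alpha,2/\alpha)$ be a power of two, and identify a block of $N$ consecutive times with the field $\mathbb F_N$. With $\mathrm{tr}:\mathbb F_N\to\mathbb F_2$ the field trace, set
\begin{align*}
s_x=(-1)^{a_0+\mathrm{tr}(a_1x+a_2x^3+\cdots+a_qx^{2q-1})},
\end{align*}
where $a_0\in\mathbb F_2$ and $a_1,\ldots,a_q\in\mathbb F_N$ are independent and uniform. For $S\subset\mathbb F_N$, we have $\E[s_S]=1$ if $\abs S$ is even and the $q$ power sums $\sum_{x\in S}x^{2i-1}$, $i\leq q$, all vanish. Otherwise, $\E[s_S]=0$. In the first case, repeated squaring shows that the power sums of all orders $1,\ldots,2q$ vanish. By invertibility of Vandermonde matrices, this is impossible for $2\leq\abs S\leq2q$. The signs are therefore uniform and $(2q+1)$-wise independent.

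Use independent copies of this construction on consecutive blocks, and shift the block boundaries by a uniform random offset. The resulting sequence is stationary. Given the offset, it is $(2q+1)$-wise independent with uniform marginals, so the same holds unconditionally. We now fix the offset, noting that $\E[s_S]\geq0$ for every finite set $S$.

For $k\geq2N$, the last $2N$ times contain a full block. Each subset $S$ of this block with $q+1$ elements has $c_S\geq c\alpha^{q+1}$, because $\alpha N<2$. Sort these subsets into at most $N^q$ classes according to their $q$ odd power sums. By the Cauchy--Schwarz inequality, the number of ordered pairs $S\neq S'$ in a common class is at least
\begin{align*}
N^{-q}\binom{N}{q+1}^2-\binom{N}{q+1}\geq cN^{q+2}
\end{align*}
for large $N$. Each such pair has $\E[s_Ss_{S'}]=1$, and all other pairs contribute non-negative terms. Hence,
\begin{align*}
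\E\big[z_{k+1}^2\big]-A_{k+1}\ind=\sum_{S\neq S'}c_Sc_{S'}\E[s_Ss_{S'}]\geq cN^{q+2}\alpha^{2q+2}\geq c\alpha^q.
\end{align*}
Averaging over the offset and letting $k\to\infty$ completes the proof.

{\renewcommand{\refname}{Further Reference}
}

\end{document}
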